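# An area law for the intrinsic fluctuations of random tensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random tensor network with several minimal cuts has a non-flat entanglement spectrum, even when its links are maximally entangled. We determine how large these intrinsic fluctuations can be. We consider independent complex Gaussian tensors on an arbitrary finite graph, and let the bond dimensions tend to infinity in fixed ratios. In this limit, the variance of the modular Hamiltonian is at most a universal constant times the maximal flow $F$, whatever the volume of the network and the number of minimal cuts. The modular Hamiltonian concentrates on the scale $\sqrt F$, and the Rényi entropies satisfy $|S_\alpha-S_1|\le CF|1-1/\alpha|$ for $2/3\le\alpha<\infty$. The linear dependence on $F$ is optimal. As an application, the limit $\alpha\to1$ commutes with the thermodynamic limit for the diagonally cut square lattice at infinite bond dimension. The proof attaches a free group to each flow line and turns the problem into a norm estimate on noncommutative $L^p$ spaces.

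## 1. Introduction

In the AdS/CFT correspondence, the entropy of a boundary region is proportional to the area of a minimal surface [RT]. This entropy is the mean of the *modular Hamiltonian* $K=-\log\rho_A$. The variance of $K$, known as the *capacity of entanglement*, is regarded as a measure of the quantum fluctuations of the geometry. For balls in the vacuum of a holographic theory it is also proportional to the area [dBJK, VZ].

Random tensor networks reproduce the area formula for the mean [Hay+]. When the minimal cut is unique, their spectrum is asymptotically flat, and fluctuations have to be introduced through the link states [Che+]. Fitter, Loulidi and Nechita [FLN] showed that degenerate minimal cuts create fluctuations on their own, and proposed to read them as intrinsic fluctuations of spacetime. They described the limiting spectrum, first studied by Hastings [Has], through a partial order built from a maximal flow, and computed it for series-parallel orders. Hu and Nechita [HN] proved that the order is canonical and expressed the integer moments as numbers of order morphisms. Xu, Fu, Qiao and Tao [XFQT] proved that the largest eigenvalue converges to the edge of the limiting law.

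These works treat one graph at a time, and leave open how the fluctuations scale with the geometry. A network of cross-section $F$ can be arbitrarily deep and can have exponentially many intersecting minimal cuts. The entropy correction itself is unbounded already for $F=1$. Moreover, the variance is a second derivative in the replica index at $n=1$, so size estimates for the integer moments say little about it. They give a bound that is quadratic in the area and grows with the depth.

In this work we prove that, at large bond dimension, the intrinsic fluctuations obey an area law on every graph. Each flow line contributes a bounded amount to the variance bound, however long it is and however it meets the other lines.

The result is analogous to the bounds of Kesten [Kes] and Talagrand [Tal] in first-passage percolation. Their arguments do not apply directly, because $K$ is an operator and is not given as a function of independent weights. An area law for the spread of the entanglement spectrum is also known for gapped ground states [AHS], by methods that use the gap.

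Section 2 states the results, and Section 3 recalls the model and its moments. Section 4 contains the moment computation on which the proof rests. We prove the area law in Section 5 and a lower bound in Section 6. Section 7 treats examples. An analytic estimate on free groups is proved in Appendix A.

## 2. Main results

Let $G$ be a finite graph whose half-edges are divided into two regions $A$ and $B$. Let $F\ge1$ be the maximal number of edge-disjoint paths from $B$ to $A$. Every vertex carries an independent complex Gaussian tensor. Every edge or half-edge $e$ has dimension $D_e=\lceil r_eD\rceil$, where the ratios $r_e>0$ are fixed. We call these data a *network*. The model of [FLN] is the case of *equal dimensions*, $r_e\equiv1$. Throughout, the limit $D\to\infty$ is taken first, with the network fixed.

> At large bond dimension, the modular Hamiltonian of any network stays within $O(\sqrt F)$ of its mean with high probability. The constant depends neither on the graph nor on the ratios.

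Let $R$ be the minimum of $\prod_e D_e$ over all cuts, so that $R=D^F$ for equal dimensions. The state $\rho_A$ has rank at most $R$. The empirical law of the $R$ largest eigenvalues of $R\rho_A$ converges to a compactly supported probability measure $\mu$ of mean one. Put

$$
m_\alpha=\int t^\alpha d\mu,\qquad \delta_\alpha=\frac{\log m_\alpha}{\alpha-1},\qquad \delta_1=\int t\log t\,d\mu,\qquad \delta_\infty=\log\max\operatorname{supp}\mu .
$$

The function $\alpha\mapsto\delta_\alpha$ is nondecreasing. For $0<\alpha<\infty$ we have, in probability,

$$
S_\alpha(\rho_A)=\log R-\delta_\alpha+o(1). \tag{1}
$$

For connected graphs with equal dimensions, (1) also holds at $\alpha=\infty$ [XFQT, Theorem 10.3].

Let $P$ be the partial order of [FLN, HN] with its source and sink removed; we recall it in Section 3. Its *width* $w$ is the largest size of an antichain, and

$$
w\le F.
$$

Finally, let $N=m_2$. For equal dimensions, $N$ is the number of minimal cuts.

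**Rényi entropies.** Our main theorem compares the Rényi entropies with the von Neumann entropy, uniformly over all networks.

**Theorem A.** *For every $\alpha_0\in(1/2,1)$ there is a constant $C$, depending only on $\alpha_0$, such that every network satisfies*

$$
|\delta_\alpha-\delta_1|\le C\,w\,\Big|1-\frac1\alpha\Big|\qquad\text{for all }\alpha\in[\alpha_0,\infty].
$$

In particular, $\delta_\alpha=\log N+O(w)$ in this range. The essential feature of the estimate is that it vanishes linearly at $\alpha=1$.

**Fluctuations.** Measure $K$ in the state $\rho_A$. As $D\to\infty$, the law of $K-S_1(\rho_A)$ converges to that of

$$
\xi=\delta_1-\log t,\qquad\text{where } t \text{ has law } t\,d\mu(t).
$$

The capacity of entanglement converges in probability to $\mathcal V=\mathbb E\,\xi^2$. If $w=0$, then $\xi=0$.

**Theorem B (area law).** *There is a universal constant $C$ such that every network with $w\ge1$ satisfies*

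$$
\log\mathbb E\,e^{\lambda\xi}\le Cw\lambda^2\qquad\text{for all }\lambda\le1/3.
$$

*Consequently,*

$$
\mathcal V\le2Cw\le2CF,\qquad \mathbb P(|\xi|\ge s)\le2\exp\Big(-\min\Big\{\frac{s^2}{4Cw},\frac s6\Big\}\Big)\quad(s\ge0).
$$

**Sharpness.** The variance has order exactly $w$ whenever the degeneracy of the cuts is local in the following sense. For $u\in P$, let $\Delta(u)=|\{v\in P:v\ge u\}|$.

**Theorem C.** *For equal dimensions,*

$$
\mathcal V\ge\sum_{u\text{ minimal in }P}256^{-\Delta(u)}.
$$

*In particular, if $\Delta(u)\le\Delta$ for all $u$, then $\Delta^{-1}256^{-\Delta}\,w\le\mathcal V\le2Cw$.*

**Method.** For conjugate exponents $p,q$, Hölder's inequality gives $m_{p/2}^{1/p}m_{q/2}^{1/q}\ge1$, with equality for a flat spectrum. The left side is the $L^p$ norm of the rank-one projection onto the network, viewed as an operator. After attaching free group labels to the tensors, we factor this projection asymptotically into $w$ projections, one for each chain in a decomposition of $P$. Each factor has norm $1+O((p-2)^2)$, independently of the length of its chain.

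## 3. Random tensor networks

This section fixes the notation and recalls what we need from [Has, FLN, HN].

### 3.1. The model

We allow multiple edges but no loops, and assume that every connected component of $G$ has a half-edge. The flow network $G_{A|B}$ is obtained by attaching the half-edges of $B$ to a source $\mathrm{id}$ and those of $A$ to a sink $\gamma$.

Contract tensors with i.i.d. standard complex Gaussian entries along the edges of $G$, and multiply by $\prod_eD_e^{-1/2}$, the product running over edges and half-edges. This gives a random matrix $X:\mathcal H_B\to\mathcal H_A$ of rank at most $R$. The reduced state is $\rho_A=XX^*/\operatorname{Tr}XX^*$.

Number the factors of $(XX^*)^n$ from $1$ to $2n$. A permutation $\sigma\in\mathcal S_n$ encodes the *pairing* that joins position $2k$ to position $2\sigma(k)-1$. Write $\#\sigma$ for its number of cycles and $|\sigma|=n-\#\sigma$. The pairings of $\sigma$ and $\sigma'$ together form $\#(\sigma^{-1}\sigma')$ loops. Wick's formula therefore gives

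$$
\mathbb E\operatorname{Tr}(XX^*)^n=\sum_{(\sigma_x)}\ \prod_{e=xy}D_e^{-|\sigma_x^{-1}\sigma_y|}. \tag{2}
$$

There is one permutation for each vertex of $G$, and the product runs over the edges of $G_{A|B}$. The source carries the identity and the sink carries the cycle $\gamma=(1\,2\cdots n)$.

### 3.2. The partial order

Fix $F$ edge-disjoint paths from the source to the sink. Write $x\le y$ when one of them steps from $x$ to $y$. Write both $x\le y$ and $y\le x$ when $x$ and $y$ are joined by an unused edge. Take the transitive closure and identify equivalent vertices. The poset $P$ consists of the classes other than those of the source and the sink.

Every class meets one of the paths, and the classes met by a path form a chain. Hence $w\le F$. By Dilworth's theorem we may fix a partition into chains

$$
P=C_1\sqcup\dots\sqcup C_w.
$$

The triangle inequality along the paths gives $\sum_e|\sigma_x^{-1}\sigma_y|\ge(n-1)F$. Equality holds exactly when unused edges have equal permutations at their ends and every path is a geodesic from $\mathrm{id}$ to $\gamma$. Such geodesics are the nondecreasing sequences in the lattice $NC(n)$ of non-crossing partitions, each block being read as an increasing cycle [Bia].

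The *leading configurations* in (2) are thus the order-preserving maps $\sigma:P\to NC(n)$. For these, a path edge from $x$ to $y$ has $|\sigma_x^{-1}\sigma_y|=(\#\sigma_x-1)-(\#\sigma_y-1)$. Collecting the powers of the $r_e$ gives

$$
m_n=\lim_{D\to\infty}R^{n-1}\,\mathbb E\operatorname{Tr}(XX^*)^n=\sum_{\substack{\sigma:P\to NC(n)\\ \text{order-preserving}}}z_0^{\,n-1}\prod_{v\in P}z_v^{\#\sigma_v-1}. \tag{3}
$$

The positive constants $z_0,z_v$ do not depend on $n$, and they equal $1$ for equal dimensions. For $n=2$, the sum runs over the *ideals* (down-closed subsets) of $P$:

$$
N=\sum_{I}\omega(I),\qquad\omega(I)=z_0\prod_{v\in I}z_v. \tag{4}
$$

The numbers (3) grow at most exponentially, so they determine a compactly supported measure $\mu$. Replacing $\gamma$ by two disjoint $n$-cycles shows that the second moment of $R^{n-1}\operatorname{Tr}(XX^*)^n$ tends to $m_n^2$. The empirical moments therefore converge in probability, and in particular $\operatorname{Tr}XX^*\to1$.

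We use the following standard fact several times. Convergence in moments to a compactly supported measure implies convergence of the integrals of all continuous functions of polynomial growth. It yields (1) and the limits stated before Theorem B.

### 3.3. Chains are planar

The next lemma is part of the classical description of the Fuss–Catalan numbers; see [KS, Section 3.1].

**Lemma 3.1.** *Let $\sigma_1\le\dots\le\sigma_s$ in $NC(n)$. Replace each odd position in $\{1,\dots,2n\}$ by $s$ letters of levels $s,\dots,1$, and each even position by $s$ letters of levels $1,\dots,s$. Pair the letters of level $j$ according to $\sigma_j$. The resulting pairing of the $2ns$ letters is non-crossing.*

*Proof.* Place the letters on a circle. Let $A_{k,j}$ be the arc running from the letter of level $j$ in position $2k-1$ to the one in position $2k$. For each block $V$ of $\sigma_j$, take the convex hull of $\bigcup_{k\in V}A_{k,j}$. The straight sides of these hulls are exactly the pairs of level $j$.

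Hulls of the same level are disjoint, because $\sigma_j$ is non-crossing. For $i<j$, each hull of level $i$ lies in a hull of level $j$, because $\sigma_i\le\sigma_j$ and $A_{k,i}\subset A_{k,j}$. Hence no two sides cross. ∎

## 4. Moment computation with free labels

In this section we modify $X$ without changing its limiting spectrum. The modification lets us realise the projection onto $X$ as a product of Fourier multipliers.

### 4.1. The projection onto positive words

Let $\mathbb F$ be a free group on a finite set of generators. We write $\lambda$ for its regular representation and $L\mathbb F$ for its von Neumann algebra, with trace $\tau_{\mathbb F}(\lambda(g))=\mathbf 1_{g=e}$. An element is *positive* if its reduced word is nonempty and contains no inverse of a generator.

For a von Neumann algebra $\mathcal N$ with a finite faithful normal trace, set

$$
\Pi\Big(\sum_gy_g\otimes\lambda(g)\Big)=\sum_{g\text{ positive}}y_g\otimes\lambda(g).
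$$

Let $\Lambda_p$ be the supremum, over all $\mathbb F$ and $\mathcal N$, of the norm of $\Pi$ on $L^p(\mathcal N\bar\otimes L\mathbb F)$. The following tool is proved in Appendix A.

**Proposition 4.1.** *For every $p_0\in(1,2)$ there is a constant $C(p_0)$ such that*

$$
\log\Lambda_p\le C(p_0)\Big(\frac1p-\frac12\Big)^2\qquad\text{for }p_0\le p\le2.
$$

### 4.2. The labelled network

Assume $w\ge1$. Choose a vertex $x_v$ in each class $v\in P$, and fix an integer $M$. Take $M$ independent copies of the tensor at each $x_v$. For $\mathbf i\in[M]^P$, let $X_{\mathbf i}$ be the matrix obtained by using copy number $i_v$ at $x_v$. All other tensors are shared by the $X_{\mathbf i}$.

Let $\mathbb F_j$ be the free group on generators $a_{v,i}$, with $v\in C_j$ and $i\in[M]$. Put $\Gamma=\mathbb F_1\times\dots\times\mathbb F_w$. Define $a_{\mathbf i}\in\Gamma$ as follows: if $C_j=\{v_1<\dots<v_s\}$, its $j$-th coordinate is

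$$
a_{v_s,i_{v_s}}\cdots a_{v_1,i_{v_1}}.
$$

In the spirit of Voiculescu's approximation of circular elements by sums of free unitaries, we set

$$
\widehat X=\Big(\frac R{M^{|P|}}\Big)^{1/2}\sum_{\mathbf i}X_{\mathbf i}\otimes\lambda(a_{\mathbf i}),\qquad\tau=\frac1R\,\mathbb E\operatorname{Tr}\otimes\,\tau_\Gamma .
$$

Here each $X_{\mathbf i}$ is viewed as an operator on $\mathcal H_A\oplus\mathcal H_B$.

Let $\Pi_j$ be the projection $\Pi$ acting on the factor $\mathbb F_j$, and let $\mathbf\Pi=\Pi_1\cdots\Pi_w$. The norm of $\mathbf\Pi$ on $L^p(\tau)$ is at most $\Lambda_p^w$. Finally, put $Y_k=(\widehat X\widehat X^*)^k\widehat X$.

**Proposition 4.2.** *For all $M,n\ge1$ and $k,l\ge0$,*

$$
\lim_{D\to\infty}\tau\big((\widehat X\widehat X^*)^n\big)=m_n, \tag{5}
$$

$$
\lim_{M\to\infty}\lim_{D\to\infty}\tau\big(\mathbf\Pi(Y_k)\,Y_l^*\big)=m_{k+1}\,m_{l+1}. \tag{6}
$$

*Proof.* **Step 1: expansion.** Expand $(\widehat X\widehat X^*)^n$ over $\mathbf i^1,\dots,\mathbf i^{2n}$ and apply Wick's formula. A configuration $\sigma$ contributes exactly when, for each $v$, the labels $i_v^1,\dots,i_v^{2n}$ agree on every pair of $\sigma_{x_v}$. There are $M^{n|P|}$ such labellings, which matches the normalisation. Thus

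$$
\tau\big((\widehat X\widehat X^*)^n\big)=R^{n-1}\sum_\sigma\prod_{e=xy}D_e^{-|\sigma_x^{-1}\sigma_y|}\ \mathbb P_\sigma\big(a_{\mathbf i^1}a_{\mathbf i^2}^{-1}\cdots a_{\mathbf i^{2n}}^{-1}=e\big), \tag{7}
$$

where under $\mathbb P_\sigma$ each pair receives an independent uniform label in $[M]$.

Only leading configurations survive as $D\to\infty$. For such a configuration, Lemma 3.1 applies to each chain $C_j$. It shows that the $j$-th coordinate of the word in (7) has a non-crossing pairing of mutually inverse letters. The word is therefore trivial for every labelling. This proves (5).

**Step 2: the effect of the projection.** Take $n=k+l+1$. The trace in (6) has the expansion (7) with one more condition: each coordinate of the prefix

$$
a_{\mathbf i^1}a_{\mathbf i^2}^{-1}\cdots a_{\mathbf i^{2k+1}}
$$

must be positive.

Call a pair a *bridge* if exactly one of its positions lies in $\{1,\dots,2k+1\}$. In any of our pairings, the bridges whose end in this set is odd outnumber those whose end is even by exactly one.

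Fix a leading configuration and a chain. Since the pairing of Lemma 3.1 is non-crossing, a pair inside the prefix encloses only pairs inside the prefix. All these pairs cancel. What remains is one letter for each bridge: a generator if its position is odd, and an inverse if its position is even.

With probability tending to one as $M\to\infty$, different pairs have different labels, and the remaining word is then reduced. It is positive exactly when $\sigma_v$ has a single bridge for each $v$ in the chain.

The pairings of $\mathrm{id}$ and $\gamma$ each have a single bridge. Hence the left side of (6) is the total weight, in (3), of the leading configurations having a single bridge at every vertex.

**Step 3: factorisation.** Take a pairing with a single bridge and cut that bridge. Attach its left half to a new last position, and its right half to a new first position. This is a bijection from the pairings with a single bridge onto $\mathcal S_{k+1}\times\mathcal S_{l+1}$. Write it as $\sigma\mapsto(\sigma',\sigma'')$. It sends the identity to the two identities, and $\gamma$ to the two full cycles.

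When two pairings with a single bridge are superposed, both bridges lie on the same loop. Cutting splits this loop in two and leaves the others unchanged. Since $(k+1)+(l+1)=n+1$, we obtain

$$
|\sigma_x^{-1}\sigma_y|=|(\sigma'_x)^{-1}\sigma'_y|+|(\sigma''_x)^{-1}\sigma''_y|.
$$

Also $R^{n-1}=R^kR^l$. So the sum of $R^{n-1}\prod_eD_e^{-|\sigma_x^{-1}\sigma_y|}$ over all configurations with single bridges equals

$$
R^k\,\mathbb E\operatorname{Tr}(XX^*)^{k+1}\cdot R^l\,\mathbb E\operatorname{Tr}(XX^*)^{l+1}.
$$

Letting $D\to\infty$ proves (6). ∎

## 5. The area law

We first derive a reverse Hölder inequality from Proposition 4.2. We then treat large Rényi indices separately and combine the two estimates.

### 5.1. A reverse Hölder inequality

**Proposition 5.1.** *Let $1<p<2$ and $1/p+1/q=1$. Every network satisfies*

$$
m_{p/2}^{1/p}\;m_{q/2}^{1/q}\le\Lambda_p^{\,w}.
$$

*Proof.* We may assume $w\ge1$. Fix $M$. Each $X_{\mathbf i}$ has rank at most $R$, so the range projection of $\widehat X$ has trace at most $M^{|P|}$.

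Restrict the spectral measure of $\widehat X\widehat X^*$ to $(0,\infty)$, and add an atom at zero to bring its mass to $M^{|P|}$. By (5), the resulting measures converge in moments to $\mu$ plus an atom at zero. Hence

$$
\tau\big(\phi(\widehat X\widehat X^*)\big)\longrightarrow\int\phi\,d\mu \tag{8}
$$

for every continuous $\phi$ of polynomial growth with $\phi(0)=0$.

For real polynomials $f,g$, put $Y=f(\widehat X\widehat X^*)\widehat X$ and $Z=g(\widehat X\widehat X^*)\widehat X$. Hölder's inequality gives

$$
|\tau(\mathbf\Pi(Y)Z^*)|\le\Lambda_p^w\,\|Y\|_p\|Z\|_q.
$$

Let $D\to\infty$ and then $M\to\infty$. Using (6) on the left and (8) on the right, we get

$$
\Big|\int tf\,d\mu\int tg\,d\mu\Big|\le\Lambda_p^w\,\|t^{1/2}f\|_{L^p(\mu)}\,\|t^{1/2}g\|_{L^q(\mu)}.
$$

Since $\mu$ has compact support, this extends to continuous $f$ and $g$. Take $f=t^{q/2-1}$ and $g=(t+\varepsilon)^{p/2-1}$, and let $\varepsilon\downarrow0$. By monotone convergence,

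$$
m_{q/2}\,m_{p/2}\le\Lambda_p^w\,m_{q/2}^{1/p}\,m_{p/2}^{1/q},
$$

which is the claim. ∎

### 5.2. Large Rényi indices

Inequality (9) below is a Fock space form of the strong Haagerup inequality of Kemp and Speicher [KS] and de la Salle [dlS]. We give the short proof of the case we need.

**Proposition 5.2.** *Every network satisfies $\delta_\infty\le\delta_2+w\log4$.*

*Proof.* To a chain with $s$ elements, associate the Hilbert space whose orthonormal basis is the set of words in letters $e_1,\dots,e_s,f_1,\dots,f_s$. Let $\ell(b)$ be the isometry that prepends the letter $b$. For $0\le j\le s$, put

$$
W_j=\ell(e_s)\cdots\ell(e_{j+1})\,\ell(f_j)^*\cdots\ell(f_1)^*.
$$

Let $q_j$ project onto the words beginning with $f_1\cdots f_j$, with $q_0=1$ and $q_{s+1}=0$. Then

$$
W_j=W_j(q_j-q_{j+1})+W_jq_{j+1}.
$$

The first summands have mutually orthogonal initial spaces. The second summands have mutually orthogonal ranges, spanned by words beginning with $e_s\cdots e_{j+1}f_{j+1}$. Consequently, for any bounded operators $b_j$,

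$$
\Big\|\sum_jb_j\otimes W_j\Big\|^2\le4\sum_j\|b_j\|^2. \tag{9}
$$

On the tensor product of the $w$ spaces, define

$$
W_I=\bigotimes_{j=1}^wW_{|I\cap C_j|},\qquad\Theta=\sum_{I\text{ ideal}}\sqrt{\omega(I)}\,W_I.
$$

An ideal is determined by the numbers $|I\cap C_j|$. Applying (9) once for each chain and using (4) gives $\|\Theta\|^2\le4^wN$.

Now let $\sigma:P\to NC(n)$ be order-preserving. Let $I_k$ be the set of $v$ such that $k$ is the least element of its block in $\sigma_v$. Define $J_k$ in the same way with greatest elements. These sets are ideals. Position $2k-1$ is the left end of a pair of $\sigma_v$ exactly when $v\in I_k$, and position $2k$ is a right end exactly when $v\in J_k$. A non-crossing pairing is determined by its left ends, so these ideals determine $\sigma$.

Consider the product $W_{I_1}W_{J_1}^*\cdots W_{I_n}W_{J_n}^*$. In each chain, every pair of Lemma 3.1 carries an operator $\ell(b)^*$ at its left end and the matching $\ell(b)$ at its right end. The product is therefore the identity. Its coefficient in $(\Theta\Theta^*)^n$ is

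$$
\prod_k\sqrt{\omega(I_k)\omega(J_k)}=z_0^n\prod_vz_v^{\#\sigma_v},
$$

which is $\omega(P)$ times the weight of $\sigma$ in (3).

Every other term of $(\Theta\Theta^*)^n$ has nonnegative expectation in the tensor product of the empty words. Hence $\omega(P)\,m_n\le(4^wN)^n$. Take $n$-th roots and let $n\to\infty$. ∎

### 5.3. Proofs of Theorems A and B

*Proof of Theorem A.* We may assume $\alpha_0\le2/3$. Let $\alpha_0\le\alpha<1$, and define $\alpha'>1$ by $1/\alpha+1/\alpha'=2$. Then $p=2\alpha$ and $q=2\alpha'$ are conjugate, and

$$
\theta:=\frac1p-\frac12=\frac12\Big|1-\frac1\alpha\Big|=\frac12\Big|1-\frac1{\alpha'}\Big|.
$$

The logarithm of the left side in Proposition 5.1 is $\theta(\delta_{\alpha'}-\delta_\alpha)$. Proposition 4.1 therefore gives

$$
\delta_{\alpha'}-\delta_\alpha\le C(2\alpha_0)\,w\,\theta.
$$

Since $\delta_\alpha\le\delta_1\le\delta_{\alpha'}$, the theorem follows for all indices in $[\alpha_0,2]$.

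For $\alpha\ge2$ we have $|1-1/\alpha|\ge1/2$, and Proposition 5.2 gives $0\le\delta_\alpha-\delta_1\le\delta_2-\delta_1+w\log4$. This covers the remaining indices. ∎

*Proof of Theorem B.* For $\lambda\le1/3$,

$$
\log\mathbb E\,e^{\lambda\xi}=\lambda\delta_1+\log m_{1-\lambda}=\lambda(\delta_1-\delta_{1-\lambda}).
$$

The index $\alpha=1-\lambda$ is at least $2/3$ and satisfies $|1-1/\alpha|\le\frac32|\lambda|$. Theorem A gives the first claim. Expanding at $\lambda=0$ gives $\mathcal V\le2Cw$.

The tail bound follows from Markov's inequality. Take $\lambda=-s/(2Cw)$ for the lower tail and $\lambda=\min\{s/(2Cw),1/3\}$ for the upper tail. ∎

## 6. A lower bound for the fluctuations

In this section and the next, the dimensions are equal. By (3), the measure $\mu$ then depends only on $P$, so we may work with any network having this order.

### 6.1. A circuit realising the order

Take one wire $\mathbb C^D$ for each maximal chain of $P$. For $v\in P$, let $c_v$ act on the wires whose chains contain $v$. On these wires it is a $d_v\times d_v$ matrix with i.i.d. complex Gaussian entries of variance $1/d_v$, and the $c_v$ are independent. Incomparable elements act on disjoint wires.

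From now on, $X$ denotes the product of the $c_v$ along a linear extension of $P$, with smaller elements on the right. The wires form a maximal flow that uses every edge, and the associated order is $P$. Let $\tau=\mathbb E\operatorname{tr}$, where $\operatorname{tr}$ is the normalised trace. The law of $h=X^*X$ under $\tau$ converges in moments to $\mu$.

If $u$ is minimal, we can write $X=Lc_u$ with $L$ independent of $c_u$.

**Lemma 6.1.** *For $0<\alpha\le\infty$, deleting a minimal or a maximal element of $P$ does not increase $\delta_\alpha$. Moreover, $\delta_\alpha$ is additive under disjoint unions of posets.*

*Proof.* If $u$ is minimal, the average of $XX^*$ over $c_u$ is $LL^*$. Apply Jensen's inequality to $\operatorname{tr}\phi(XX^*)$ with the convex functions $\phi(t)=t^\alpha/(\alpha-1)$ and $\phi(t)=t\log t$, and let $D\to\infty$. The case $\alpha=\infty$ follows by taking a limit. For a maximal element, use $X^*X$ instead.

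For a disjoint union the moments (3) multiply, so $\mu$ is the law of a product of independent variables. ∎

### 6.2. Proof of Theorem C

**Step 1: orthogonal test vectors.** For a minimal element $u$, put

$$
H_u=X(c_u^*c_u-2)=Ly,\qquad y=c_uc_u^*c_u-2c_u.
$$

The first three Wishart moments are $1$, $2$ and $5+d_u^{-2}$. Hence $\mathbb E\,yc_u^*=0$ and $\mathbb E\,yy^*=1+d_u^{-2}$.

It follows that $H_u$ is orthogonal in $L^2(\tau)$ to every $L'c_u$ with $L'$ independent of $c_u$. This includes $X$, and $H_{u'}$ for every other minimal element $u'$. Bessel's inequality for the vector $X\log h$ gives

$$
\tau(h\log^2h)-\tau(h\log h)^2\ge\sum_{u\text{ minimal}}\frac{b_u^2}{1+d_u^{-2}},\qquad b_u=\tau\big((c_u^*c_u-2)\,h\log h\big). \tag{10}
$$

**Step 2: a positive formula for $b_u$.** Write $c=c_u$. Let $E$ be the normalised partial trace over the wires of $c$, viewed as a conditional expectation. For $x>0$, put $g=(x+h)^{-1}$ and $U_x=E(gh)$.

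With $e_{ab}$ the matrix units on these wires, we have $\partial g/\partial c_{ab}=-gX^*Le_{ab}g$. Gaussian integration by parts therefore gives

$$
\tau(c^*cg)=\tau(g)-\tau\big(E(cgX^*L)\,E(g)\big).
$$

The partial trace is cyclic with respect to $c$, so $E(cgX^*L)=U_x$. Also $xg=1-gh$ and $\tau(c^*c)=1$. Multiplying by $x$ and rearranging, we obtain

$$
\tau\big((c^*c-2)\,gh\big)=-\tau(U_x^2).
$$

Now $h\log h=\int_0^\infty\big(\frac h{1+x}-\frac h{x+h}\big)dx$, and $\tau((c^*c-2)h)=0$ by Step 1. Hence

$$
b_u=\int_0^\infty\tau(U_x^2)\,dx. \tag{11}
$$

**Step 3: comparison.** Write $X=X_+X_-$, where $X_+$ is the product of the $c_v$ with $v\ge u$. The factors of $X_-$ are incomparable to $u$, so $k=X_-^*X_-$ acts trivially on the wires of $c$. Thus $V_x=k(x+k)^{-1}$ is fixed by $E$.

With $\beta=\max\{1,\|X_+\|^2\}$ we have $h\le\beta k$. By operator monotonicity,

$$
V_x\ge h(\beta x+h)^{-1}\ge\beta^{-1}gh.
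$$

Using $\int_0^\infty t^2(x+t)^{-2}dx=t$, we find

$$
\int_0^\infty\tau(U_xV_x)\,dx=\int_0^\infty\tau(ghV_x)\,dx\ge\mathbb E\big[\beta^{-1}\operatorname{tr}h\big],\qquad\int_0^\infty\tau(V_x^2)\,dx=\tau(k)=1.
$$

By (11) and the Cauchy–Schwarz inequality, $b_u\ge(\mathbb E[\beta^{-1}\operatorname{tr}h])^2$.

As $D\to\infty$, we have $\|c_v\|\to2$ and $\operatorname{tr}h\to1$ in probability. Therefore $\liminf b_u\ge16^{-\Delta(u)}$, and (10) gives the first assertion.

Every element of $P$ lies above a minimal one. If $\Delta(u)\le\Delta$ for all $u$, there are thus at least $|P|/\Delta\ge w/\Delta$ minimal elements. Together with Theorem B, this gives the second assertion. ∎

## 7. Examples

We start with two solvable networks and then turn to networks that are not series-parallel.

### 7.1. Parallel and series networks

Take $F$ separate vertices, each with one half-edge in $A$ and one in $B$. Then $w=F$, and $\mu$ is the law of a product of $F$ independent Marchenko–Pastur variables. One finds

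$$
\delta_1=\frac F2,\qquad\delta_\infty=F\log4,\qquad\mathcal V=\Big(\frac{\pi^2}3-\frac{11}4\Big)F.
$$

So Theorem A and the variance bound of Theorem B are optimal up to the constant.

For a path with $s$ vertices, $w=1$ and $\mu$ is the Fuss–Catalan law. The correction $\delta_1=\frac12+\dots+\frac1{s+1}$ diverges with $s$, whereas $\mathcal V$ stays bounded. Thus the entropy correction has no bound in terms of $F$ alone, although the variance has one.

### 7.2. Two brickwork layers

Take $2L+1$ wires from $B$ to $A$. Place a first layer of tensors on the pairs of wires $(1,2),\dots,(2L-1,2L)$, and a second layer on $(2,3),\dots,(2L,2L+1)$.

The order is a zigzag, which is not series-parallel for $L\ge2$. Here $F=2L+1$, $w=L$ and $\Delta(u)\le3$. By Theorem C, $\mathcal V$ lies between two universal positive multiples of $F$.

### 7.3. The diagonally cut square lattice

Consider an $L\times L$ piece of $\mathbb Z^2$. Put the half-edges on the left and bottom sides in $B$, and those on the right and top sides in $A$.

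The rows and columns form a maximal flow, so $F=2L$. The order is the product order $P_L=[L]\times[L]$. It has width $L$ and $\binom{2L}L$ ideals, and it is not series-parallel for $L\ge3$. The minimal cuts are directed lattice paths. Closely related sums were evaluated for $\alpha=2,3$ by Zhou and Nahum [ZN] in their study of random unitary circuits.

**Corollary 7.1.** *For $0<\alpha\le\infty$, the limit $\kappa(\alpha)=\lim_{L\to\infty}\delta_\alpha(P_L)/L$ exists, and $\frac12\le\kappa(1)\le\kappa(2)=\log4$. For a universal constant $C$,*

$$
\mathcal V(P_L)\le CL,\qquad|\kappa(\alpha)-\kappa(1)|\le C\Big|1-\frac1\alpha\Big|\quad(\alpha\ge2/3).
$$

*In particular, the limits $L\to\infty$ and $\alpha\to1$ of $\delta_\alpha(P_L)/L$ commute.*

*Proof.* From $P_{L+L'}$, delete the down-closed set $[1,L]\times[1,L']$ and the up-closed set $(L,L+L']\times(L',L+L']$. What remains is the disjoint union of $P_L$ and $P_{L'}$. By Lemma 6.1, $\delta_\alpha(P_L)$ is superadditive in $L$. It is at most $2L\log4$ by Proposition 5.2.

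By Fekete's lemma the limit exists, and $\kappa(1)\ge\delta_1(P_1)=1/2$. The value of $\kappa(2)$ follows from $N=\binom{2L}L$. The displayed estimates are Theorems B and A. ∎

## 8. Conclusion

For Gaussian tensor networks with maximally entangled links, at large bond dimension, the maximal flow bounds the variance of the modular Hamiltonian as well as determining its leading mean. Degenerate minimal cuts can produce a variance proportional to the area, and no geometry produces more. In any family of networks with growing maximal flow, the limiting modular Hamiltonian per unit area therefore concentrates around its mean.

Our estimates concern the limit $D\to\infty$ for a fixed graph. They do not cover fixed bond dimension or non-flat link states, and Theorem A does not cover indices $\alpha\le1/2$.

The true order of the variance on the lattice of Section 7.3 also remains open. The analogy with first-passage percolation suggests that it is sublinear, as in [BKS], and the analogy with directed polymers suggests $L^{2/3}$. We have proved only the bound $O(L)$.

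## Appendix A. Proof of Proposition 4.1

We use Hölder's inequality, duality, complex interpolation and the contractivity of trace-preserving conditional expectations on noncommutative $L^p$ spaces [PX]. We also use the convexity inequality of Ball, Carlen and Lieb [BCL], which holds for every von Neumann algebra [RX]:

$$
\|x+y\|_p^2+\|x-y\|_p^2\ge2\|x\|_p^2+2(p-1)\|y\|_p^2\qquad(1<p\le2). \tag{12}
$$

The *multiplier* with symbol $h:\mathbb F\to\mathbb C$ sends $y_g\otimes\lambda(g)$ to $h(g)\,y_g\otimes\lambda(g)$. Its norm on $L^2$ is $\sup|h|$. All constants below are independent of $\mathbb F$ and $\mathcal N$.

### A.1. Boundedness

**Lemma A.1.** *For $1<p<\infty$, we have $\Lambda_p<\infty$.*

The proof randomises the orders on trees of Dicks and Šunić [DS], and applies to them the argument of M. Riesz for the conjugate function, as in [Ran]. Related multipliers, depending on a fixed letter of the word, are studied in [MR].

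*Proof.* **Step 1: a random index.** Let $\varepsilon=(\varepsilon_x)_{x\in\mathbb F}$ be independent uniform signs, and fix an ordering of the generators. Order the neighbours of each $x$ in the Cayley tree as follows. The neighbours $xa$, with $a$ a generator, precede all the neighbours $xa^{-1}$. Within each of these two groups, use the fixed ordering if $\varepsilon_x=1$ and its reverse if $\varepsilon_x=-1$.

Let $x=x_0,\dots,x_m=y$ be a geodesic. Let $s_j=\pm1$ be the exponent of the letter $x_{j-1}^{-1}x_j$. For $0<j<m$, let $t_j=1$ if $x_{j-1}$ precedes $x_{j+1}$ among the neighbours of $x_j$, and $t_j=-1$ otherwise. Put

$$
r_\varepsilon(x,y)=\sum_js_j+\sum_jt_j.
$$

This integer is antisymmetric in $(x,y)$, and it is odd for $x\ne y$. It satisfies $r_{g\varepsilon}(gx,gy)=r_\varepsilon(x,y)$, where $(g\varepsilon)_x=\varepsilon_{g^{-1}x}$. Moreover,

$$
|r_\varepsilon(x,y)+r_\varepsilon(y,z)+r_\varepsilon(z,x)|\le1. \tag{13}
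$$

Indeed, all terms cancel except the signs $t_j$ at the median of $x,y,z$. If the median is one of the three points, at most one sign remains. Otherwise three signs remain, comparing three distinct neighbours cyclically, and they cannot all be equal.

If $s_j=s_{j+1}$, then $t_j=-s_j$. If $s_j\ne s_{j+1}$, then $t_j$ is $\varepsilon_{x_j}$ times a deterministic sign. Hence, for $g\ne e$,

$$
r_\varepsilon(e,g)=\eta(g)+\text{a sum of }\nu(g)\text{ independent uniform signs}. \tag{14}
$$

Here $\eta(g)=(s_1+s_m)/2$, and $\nu(g)$ is the number of sign changes in $s_1,\dots,s_m$.

**Step 2: truncations.** We claim that for every even integer $q$ and every $k\in\mathbb Z$, the multiplier with symbol

$$
g\mapsto\mathbb P\big(r_\varepsilon(e,g)>2k\big)
$$

has norm at most $c_q$ on $L^q$, where $c_q$ depends only on $q$.

Work in the algebra $\mathcal N\bar\otimes\big(L^\infty(\{\pm1\}^{\mathbb F})\rtimes\mathbb F\big)\bar\otimes L\mathbb Z$ with its natural trace $\tau$. Let $\zeta$ be the generator of $L\mathbb Z$. Consider finite sums

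$$
y=\sum y_{g,k}(\varepsilon)\,\lambda(g)\,\zeta^k
$$

with bounded $\mathcal N$-valued coefficients, where $\lambda(g)f(\varepsilon)=f(g^{-1}\varepsilon)\lambda(g)$. Let $\mathsf Q$ multiply $y_{g,k}$ by the indicator of $\{r_\varepsilon(e,g)>2k\}$.

The trace vanishes on the range of $\mathsf Q$. This range is also closed under products. Indeed, by (13), the inequalities $r_\varepsilon(e,g)\ge2k+1$ and $r_\varepsilon(g,gg')\ge2k'+1$ imply $r_\varepsilon(e,gg')>2(k+k')$.

The equality $r_\varepsilon(e,g)=2k$ holds only for $(g,k)=(e,0)$. By antisymmetry, a self-adjoint $y$ therefore decomposes as $y=f^*+y_{e,0}+f$, with $f=\mathsf Qy$.

Write $f=u+iv$ with $u,v$ self-adjoint. Then $u=(y-y_{e,0})/2$, so $\|u\|_q\le\|y\|_q$. Expanding $\tau(f^q)=0$ and applying Hölder's inequality gives

$$
2\|v\|_q^q\le(\|u\|_q+\|v\|_q)^q.
$$

Thus $\|v\|_q\le(2^{1/q}-1)^{-1}\|y\|_q$. Splitting a general $y$ into real and imaginary parts shows that $\mathsf Q$ is bounded on $L^q$ by a constant $c_q$.

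Finally, take $y\in\mathcal N\otimes\mathbb C[\mathbb F]$, form $\mathsf Q(y\zeta^k)\zeta^{-k}$, and average the coefficients over $\varepsilon$. The last operation is the conditional expectation onto $\mathcal N\bar\otimes L\mathbb F$. This proves the claim.

**Step 3: removing the words with a sign change.** Let $h$ equal $1$ on positive elements, $-1$ on their inverses, and $0$ elsewhere. Fix a smooth compactly supported function $\chi$ equal to $1$ on $[-1,1]$. For $T\ge1$, put

$$
\chi_T(m)=\chi(m/T),\qquad\phi_T(m)=i^{m-1}\chi_T(m),\qquad h_T(g)=\mathbf 1_{g\ne e}\ \mathbb E\,\phi_T\big(r_\varepsilon(e,g)\big).
$$

For odd $m$,

$$
\phi_T(m)=\sum_k\big(\phi_T(2k+1)-\phi_T(2k-1)\big)\mathbf 1_{m>2k}.
$$

This sum has $O(T)$ nonzero coefficients, all bounded. The multiplier $\mathbf 1_{g\ne e}$ has norm at most $2$. By Step 2, the multiplier $h_T$ has norm $O(c_qT)$ on $L^q$.

Let $\nabla f(m)=\frac12(f(m+1)-f(m-1))$. Averaging over the signs in (14), one at a time, gives

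$$
h_T(g)=i^{\,\eta(g)-1+\nu(g)}\,\big(\nabla^{\nu(g)}\chi_T\big)\big(\eta(g)\big)\qquad(g\ne e).
$$

Fix an integer $J\ge1$ and let $T\ge J$. There are three cases.

- If $\nu(g)=0$, then $h_T(g)=h(g)$.
- If $0<\nu(g)<J$, then $h_T(g)=0$, because $\chi_T$ is constant on $[-J,J]$.
- If $\nu(g)\ge J$, then $|h_T(g)|\le\|\chi^{(J)}\|_\infty T^{-J}$, because $\nabla$ is a contraction for the supremum norm.

Hence $\sup|h_T-h|=O_J(T^{-J})$.

Let $p>2$. Choose an even $q>p$ and write $1/p=(1-\vartheta)/2+\vartheta/q$. By interpolation, the multiplier $h_{2T}-h_T$ has norm $O(T^{\vartheta-J(1-\vartheta)})$ on $L^p$. Choose $J>\vartheta/(1-\vartheta)$ and sum over $T=J,2J,4J,\dots$. The series converges, so $h$ is bounded on $L^p$.

The symbol of $\Pi$ is $(h^2+h)/2$, which settles $p>2$. The case $p<2$ follows by duality, and $\Lambda_2=1$. ∎

### A.2. The estimate near $p=2$

Interpolation alone gives $\log\Lambda_p=O(|p-2|)$, which would not bound the variance. The gain of one order comes from uniform convexity.

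*Proof of Proposition 4.1.* Let $\theta=1/p-1/2$. The constants $c_1,c_2$ below depend only on $p_0$.

The reflection $2\Pi-1$ is unitary on $L^2$, and bounded on $L^{p_0}$ by Lemma A.1. By interpolation, its norm on $L^p$ is at most $e^{c_1\theta}$.

Take $x$ in the range of $\Pi$ and $y$ in its kernel, with $\|x\|_p=\|y\|_p=1$. Put $\varphi(s)=\|x+sy\|_p^2$. The reflection sends $x+y$ to $x-y$, so

$$
\varphi(-1)\le e^{2c_1\theta}\varphi(1).
$$

The map $(x,y)\mapsto(x+y,x-y)$ has norm at most $2$ on $\ell^2(L^1)$ and norm $\sqrt2$ on $\ell^2(L^2)$. Interpolation gives $\varphi(1)+\varphi(-1)\le4^{1+\theta}$. Combining the two inequalities,

$$
\varphi(-1)\le2\cdot4^\theta e^{2c_1\theta}.
$$

By (12), the function $\psi(s)=\varphi(s)-1-(p-1)s^2$ is convex. It satisfies $\psi(0)=0$. Since $2-p\le4\theta$, it also satisfies $\psi(-1)=\varphi(-1)-p\le c_2\theta$. Convexity then gives $\psi(s)\ge-c_2\theta s$ for $s\ge0$. Therefore

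$$
\|x+sy\|_p^2\ge1+(p-1)s^2-c_2\theta s\ge1-\frac{c_2^2\,\theta^2}{4(p_0-1)}\qquad(s\ge0).
$$

Up to scaling, every vector with nonzero image under $\Pi$ has the form $x+sy$, and its image is $x$. Hence

$$
\Lambda_p^{-2}\ge1-\frac{c_2^2\,\theta^2}{4(p_0-1)}.
$$

This proves the proposition whenever the right side is at least $1/2$. For the remaining values of $p\in[p_0,2]$, the number $\theta$ is bounded below in terms of $p_0$, and the interpolation bound $\Lambda_p\le\Lambda_{p_0}$ suffices. ∎
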